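\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\BT}{\mathcal{B}_T}
\newcommand{\Lb}{\bar{L}}
\newcommand{\mix}{\mathrm{mix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{A Fast-Rate Generalization Bound for Online Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On any stream of data, the cumulative loss of Bayesian prediction is bounded by two terms: the expected loss of a comparison distribution and its divergence from the prior. The bound of Ch\'erief-Abdellatif, Alquier and Khan for online variational inference (VI) has a third term, linear in the horizon $T$, which limits it to a regret of order $\sqrt{T}$. We remove this term for tempered Gaussian VI. The result covers all convex Lipschitz losses and arbitrary data sequences, and does not require the approximation to be close to the posterior. It holds for the usual variational update, and for a one-pass version that stores $(d+1)(d+2)/2$ examples in dimension $d$, whatever the horizon. Under the logarithmic loss, the regret is $O(d\log^2 T)$ for models with one linear predictor and $\tilde O(d^{3/2})$ in general. We also prove that the rate $d\log^2T$ is optimal for prediction with Gaussian approximations, and that mean-field Gaussian approximations cannot do better than $\sqrt{T}$.
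\end{abstract}

\section{Introduction}

Bayesian prediction has a strong guarantee on sequential data. In a parametric model with the logarithmic loss, its regret grows like $d\log T$, even when the model is wrong and the data are chosen by an adversary \citep{kakade,cbl}. In practice the posterior is often replaced by a variational approximation, and it is natural to ask how much of the guarantee remains.

\citet{cak} gave a first answer. Their main theorem shows that an online variational algorithm competes with every member of the variational family, up to a Kullback--Leibler (KL) term and a remainder $\eta L^2T/\alpha$. The remainder forces the learning rate $\eta$ to be of order $1/\sqrt T$, so the logarithmic regret is lost. They also identified the obstacle. The Bayesian proof is a telescoping sum, and the sum stops telescoping once the posterior is approximated.

In this paper we show that, for Gaussian approximations, some additional tempering restores the telescoping. We obtain the bound of \citet{cak} \emph{without the remainder} when the prediction averages over the approximation, as a Bayesian prediction does. For the plug-in prediction that they study, we obtain a remainder governed by the variational covariance. The main tool is an approximate Pythagorean inequality for the best Gaussian approximation of a log-concave distribution. A randomized reweighting step then makes the algorithm sequential, with a number of stored examples that does not grow with $T$, at no cost in the bound. Finally, two lower bounds show that a Gaussian approximation must lose one logarithmic factor against exact Bayesian inference, and that a diagonal covariance is not sufficient.

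\subsection{Related works}

The bound of \citet{cak} was extended to other divergences by \citet{alquier}, again with a rate $\sqrt T$. The former paper also gives a logarithmic bound under strong convexity. The closest recent work is \citet{ohn}, who proves fast rates for approximate posteriors that track the exact posterior in Wasserstein distance. His analysis requires a fixed stochastic target and excludes adversarial outcomes. We need neither a target nor any control of the approximation error.

For adversarial data, exponential weights remain Gaussian when each loss is replaced by a quadratic lower bound \citep{hoeven}. \citet{gaf} combine this idea with a mixture prediction for logistic regression. The resulting bounds depend on the curvature of the loss, and polynomially on the norms of the features and of the comparator. Logarithmic dependence on these norms has been obtained by sampling the exact posterior of all past data \citep{foster,digennaro}. For portfolio selection, \citet{vbftrl} prove a logarithmic regret for an algorithm that they interpret as an approximate, tempered Gaussian version of Cover's method. This is the nearest precedent for our use of tempering, but their proof relies on the self-concordance of the portfolio loss. To our knowledge, no polylogarithmic regret was known for VI with arbitrary sequences of convex Lipschitz losses.

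Several ingredients come from earlier work. The exact Pythagorean inequality, for convex families of distributions, is due to \citet{csiszar}. Convexity of the Gaussian objective in the location and scale is from \citet{challis}. A logarithm of the condition number appears in the local convergence rate of Gaussian VI in \citet{chen}; see also \citet{fisherrao}, which standardizes at the optimum as we do. These two works concern optimization for a fixed, smooth and strongly log-concave target. Our reweighting step is the random move of the cube method in survey sampling \citep{deville}. Storing a few examples is common in continual learning \citep{nguyen}, and \citet{kpriors} use such a memory to reconstruct past gradients.

\section{Fast Rates of Bayesian Inference for Online Learning}

At time $t$ the learner observes $\mathcal D_t$, which defines a convex loss $\ell_t(\theta)=\ell(\mathcal D_t,\theta)$ on $\R^d$. The sequence $\ell_1,\dots,\ell_T$ is arbitrary. When the learner is randomized, the sequence does not depend on its coin tosses.

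Before seeing $\mathcal D_t$, the learner chooses a distribution $\rho$ on $\R^d$. For $\gamma>0$, its \emph{mix loss} is
\[
\mix_t^\gamma(\rho):=-\frac1\gamma\log\E_{\theta\sim\rho}\big[e^{-\gamma\ell_t(\theta)}\big]\in[-\infty,\infty).
\]
If $\ell_t(\theta)=-\log p_\theta(y_t|x_t)$, then $\mix^1_t(\rho)$ is the logarithmic loss of the predictive density $\E_{\theta\sim\rho}[p_\theta(\cdot|x_t)]$. More generally, for a $\gamma$-mixable loss there is by definition a prediction whose loss is at most $\mix_t^\gamma(\rho)$ \citep{vovk}.

Let $\pi$ be the prior and let $\KL$ denote the KL divergence. The tempered posterior $p_t^\eta\propto\pi\exp(-\eta\sum_{i<t}\ell_i)$ satisfies the classical identity
\begin{equation}\label{eq:bayes}
\sum_{t=1}^T\mix_t^\eta(p_t^\eta)=\inf_{p}\left\{\E_{\theta\sim p}\Big[\sum_{t=1}^T\ell_t(\theta)\Big]+\frac{\KL(p,\pi)}{\eta}\right\},
\end{equation}
where the infimum is over all distributions. Nothing here penalizes a constant $\eta$, which is why the regret can be logarithmic.

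Now let $\mathcal F=\{q_\mu,\mu\in\M\}$ be a variational family containing $\pi$, where $\M\subset\R^p$ is convex. Put $\Lb_t(\mu):=\E_{\theta\sim q_\mu}[\ell_t(\theta)]$. The variational counterpart of the right-hand side of \eqref{eq:bayes} is
\[
\BT(\eta):=\inf_{\mu\in\M}\left\{\sum_{t=1}^T\Lb_t(\mu)+\frac{\KL(q_\mu,\pi)}{\eta}\right\}.
\]

\begin{asm}\label{asm:general}
Each $\Lb_t$ is convex and $L$-Lipschitz, and $\mu\mapsto\KL(q_\mu,\pi)$ is $\alpha$-strongly convex. These functions are differentiable, and the minima defining the updates are attained.
\end{asm}

The sequential variational approximation (SVA) chooses $\mu_{t+1}$ by minimizing $\sum_{i\le t}\mu^\top\nabla\Lb_i(\mu_i)+\KL(q_\mu,\pi)/\eta$. It predicts with $\hat\theta_t:=\E_{\theta\sim q_{\mu_t}}[\theta]$.

\begin{thm}[Theorem 2 in \citealp{cak}]\label{thm:old}
Under Assumption~\ref{asm:general}, SVA satisfies
\[
\sum_{t=1}^T\ell_t(\hat\theta_t)\le\BT(\eta)+\frac{\eta L^2T}{\alpha}.
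\]
\end{thm}

Our goal is a bound by $\BT(\eta)$ alone.

\section{Online Variational Inference with Replay}

\subsection{Weighted Variational Approximation}

For weights $w=(w_1,\dots,w_T)\ge0$, define
\[
F_w(\mu):=\sum_{i=1}^Tw_i\Lb_i(\mu)+\frac{\KL(q_\mu,\pi)}{\eta}.
\]
The usual variational approximation of $p_t^\eta$ minimizes $F_w$ with $w_i=\mathbf 1_{i<t}$, and needs all the past examples. SVA avoids this by keeping only gradients, but it discards the curvature of the losses. We keep a small weighted set of examples instead. Optimality of a point depends only on the $p$ coordinates of the gradient at that point, so $p+1$ examples suffice to preserve both the minimizer and the total weight.

\begin{algorithm}[t]
\caption{Online Variational Inference with Replay}\label{algo}
\begin{description}
\item[Input] Learning rate $\eta>0$, prior $\pi\in\mathcal F$, memory size $N\ge p+1$. Set $w^1\leftarrow0$, $q_{\mu_1}\leftarrow\pi$.
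\item[For] $t=1,\dots,T$,
\begin{enumerate}
\item Predict using $q_{\mu_t}$.
\item Observe $\mathcal D_t$. Let $u$ be the vector $w^t$ with its $t$-th entry set to $1$.
\item Update $\mu_{t+1}\leftarrow\argmin_{\mu\in\M}F_u(\mu)$.
\item If $u$ has at most $N$ nonzero entries, set $w^{t+1}\leftarrow u$. Otherwise draw $w^{t+1}$ from \eqref{eq:cube}, and discard the examples whose weight is zero.
\end{enumerate}
\end{description}
\end{algorithm}

\subsection{The Reweighting Step}

Suppose that $u$ has $N+1\ge p+2$ nonzero entries in Step 4 of Algorithm~\ref{algo}. The $p+1$ linear equations
\begin{equation}\label{eq:null}
\sum_i\xi_i=0,\qquad\sum_i\xi_i\nabla\Lb_i(\mu_{t+1})=0
\end{equation}
have a solution $\xi\neq0$ supported on these entries. We select one by a fixed measurable rule. Let $r_+$ and $r_-$ be the largest numbers such that $u+r_+\xi\ge0$ and $u-r_-\xi\ge0$. Both are positive, and both are finite because $\xi$ has entries of each sign. We set
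\begin{equation}\label{eq:cube}
w^{t+1}=\begin{cases}u+r_+\xi&\text{with probability }r_-/(r_++r_-),\\ u-r_-\xi&\text{with probability }r_+/(r_++r_-).\end{cases}
\end{equation}
At least one weight becomes zero, and the conditional mean of $w^{t+1}$ is $u$.

In the bounds below, $\E$ averages over these coin tosses. If $N\ge T$, no coin is tossed. The algorithm is then the usual variational approximation, and the bounds are deterministic.

\subsection{Example: Full-Covariance Gaussian VI}\label{sec:gauss}

Take $\pi=\N(0,s^2I_d)$ and $q_\mu=\N(m,C^2)$, where $\mu=(m,C)$ and $C$ is symmetric positive definite. We use the norm $\|\mu\|^2=\|m\|^2+\|C\|_F^2$. Here $p+1=(d+1)(d+2)/2$. With $Z\sim\N(0,I_d)$,
\[
\Lb_t(\mu)=\E[\ell_t(m+CZ)],\qquad\KL(q_\mu,\pi)=\frac{\|\mu\|^2}{2s^2}-\log\det(C/s)-\frac d2.
\]
If $\ell_t$ is convex and $L$-Lipschitz, so is $\Lb_t$, because $\E\|m+CZ\|^2=\|m\|^2+\|C\|_F^2$ for every $m$ and $C$. It is smooth, as one sees by differentiating the Gaussian density. The KL term makes $F_w$ tend to infinity at infinity and at the boundary of $\M$. Hence Assumption~\ref{asm:general} holds with $\alpha=1/s^2$, and Step 3 is a convex program whose size is bounded independently of $t$.

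When $\eta Ls>1$, one example may move the approximation by many standard deviations. For this regime we add a small amount of mass to the tails, for prediction only:
\begin{equation}\label{eq:tails}
\tilde q_t:=\frac{T}{T+1}\,\N(m_t,C_t^2)+\frac1{T+1}\sum_{j\ge1}2^{-j}\,\N(m_t,2^jC_t^2).
\end{equation}

\section{Generalization Bounds for Online VI}

We first record that the algorithm keeps the guarantee of Theorem~\ref{thm:old} for general families.

\begin{prop}\label{prop:slow}
Under Assumption~\ref{asm:general}, Algorithm~\ref{algo} satisfies
$\E\sum_{t=1}^T\ell_t(\hat\theta_t)\le\BT(\eta)+\eta L^2T/(2\alpha)$.
\end{prop}

From now on we use the Gaussian family of Section~\ref{sec:gauss}.

\begin{asm}\label{asm:loss}
Each $\ell_t$ is convex and $L$-Lipschitz, and $\ell_t(\theta)=\ell_t(\Pi_t\theta)$ for some orthogonal projection $\Pi_t$ of rank $k\ge1$.
\end{asm}

The condition on $\Pi_t$ is not a restriction, since $k=d$ is always allowed. We can take $k=1$ for the hinge loss and for logistic, Laplace, Huber and quantile regression. For softmax regression, $k$ is at most the number of classes. Define
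\begin{equation}\label{eq:kappa}
\Lambda:=\log\big(3T(1+\eta Ls)\big),\qquad\kappa_0:=\sqrt{k\Lambda}+\Lambda,\qquad\kappa:=c_0\kappa_0,
\end{equation}
where $c_0=3\cdot10^4$. We have not tried to optimize this constant.

\subsection{Bounds without Remainder}

\begin{thm}\label{thm:main}
Under Assumption~\ref{asm:loss}, run Algorithm~\ref{algo} with any $\eta>0$ and any $N\ge(d+1)(d+2)/2$. Then, for every $\gamma\ge\kappa\eta$,
\begin{equation}\label{eq:main1}
\E\sum_{t=1}^T\mix_t^\gamma(\tilde q_t)\le\inf_{\mu\in\M}\left\{\E_{\theta\sim q_\mu}\Big[\sum_{t=1}^T\ell_t(\theta)\Big]+\frac{\KL(q_\mu,\pi)}{\eta}\right\}+\frac1\gamma.
\end{equation}
If $\eta Ls\le1$, the Gaussian approximation itself satisfies
\begin{equation}\label{eq:main2}
\E\sum_{t=1}^T\mix_t^\gamma(q_{\mu_t})\le\BT(\eta),
\end{equation}
and its mean satisfies, with $v_t:=\E_{\theta\sim q_{\mu_t}}\|C_t\nabla\ell_t(\theta)\|^2$,
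\begin{equation}\label{eq:main3}
\E\sum_{t=1}^T\ell_t(\hat\theta_t)\le\BT(\eta)+\frac\eta2\,\E\sum_{t=1}^T\min\{s^2L^2,\kappa v_t\}.
\end{equation}
\end{thm}

Inequality \eqref{eq:main2} has the form of the Bayesian identity \eqref{eq:bayes}. The infimum is restricted to $\mathcal F$, and the update is tempered by a further factor $\kappa$. For $k=1$ this factor is logarithmic and does not depend on $d$. The term $\eta L^2T/\alpha$ of Theorem~\ref{thm:old} has disappeared, and $L$ enters \eqref{eq:main1} only through a logarithm.

Inequality \eqref{eq:main3} concerns the same prediction as Theorem~\ref{thm:old}. Its remainder is never larger, and it decreases as the approximation concentrates in the directions of the gradients. Some remainder is unavoidable for point predictions, by Theorem~\ref{thm:lower}(b) below.

\subsection{Bounds for the Logarithmic Loss}

Let $\ell_t(\theta)=-\log p_\theta(y_t|x_t)$ and predict with $\hat p_t(y|x):=\E_{\theta\sim\tilde q_t}[p_\theta(y|x)]$. For data drawn from a distribution $P_*$, the generalization error of a conditional density $p$ is $\mathcal E_*(p):=\E_{(x,y)\sim P_*}[-\log p(y|x)]$.

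\begin{cor}\label{cor:log}
Under Assumption~\ref{asm:loss}, let $\Lambda_1=\log(3T(1+Ls))$ and $1/\eta=c_0(\sqrt{k\Lambda_1}+\Lambda_1)$. For every $\theta\in\R^d$,
\[
\E\sum_{t=1}^T-\log\hat p_t(y_t|x_t)-\sum_{t=1}^T\ell_t(\theta)\le R_T(\theta):=c_0\big(\sqrt{k\Lambda_1}+\Lambda_1\big)\left(d\Lambda_1+\frac{\|\theta\|^2}{2s^2}\right).
\]
If the data are i.i.d.\ from $P_*$, then $\bar p_T:=\frac1T\sum_t\hat p_t$ satisfies
\[
\E[\mathcal E_*(\bar p_T)]\le\mathcal E_*(p_\theta)+\frac{R_T(\theta)}T
\]
for every $\theta$ whose loss is integrable.
\end{cor}

Suppose that $\|\theta\|\le s\sqrt d$ and that $Ls$ is at most polynomial in $T$. The regret is then $O(d\log^2T)$ for $k=1$, and $O((d\log T)^{3/2}+d\log^2T)$ in general. For $k=1$ the excess generalization error is $\tilde O(d/T)$, where Theorem~\ref{thm:old} gives $\tilde O(\sqrt{d/T})$. The model may be misspecified, and the loss need not be smooth or exp-concave.

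\subsection{An Approximate Pythagorean Inequality}

Let $q^*$ minimize $F_w$, which we also view as a function of $q\in\mathcal F$. If $\mathcal F$ were closed under mixtures, we would have $\KL(q,q^*)\le\eta\,(F_w(q)-F_w(q^*))$ for all $q\in\mathcal F$ \citep{csiszar}, and the Bayesian proof would go through. The Gaussian family is not closed under mixtures. The next result is the substitute that we use.

\begin{prop}\label{prop:pyth}
Under Assumption~\ref{asm:loss}, let $w\ge0$ with $\sum_iw_i\le T$, and let $q^*=\N(m_*,C_*^2)$ minimize $F_w$. Write any $q\in\mathcal F$ as the law of $m_*+C_*(a+A_0Z)$ with $A_0$ symmetric positive definite, and put
\[
D:=\eta\,(F_w(q)-F_w(q^*)).
\]
Let $A$ be obtained from $A_0$ by replacing each eigenvalue $x$ by $\min(x,2)$. Then
\begin{equation}\label{eq:pyth}
\KL\big(\N(0,A^2),\N(0,I)\big)\le3D,\qquad\|a\|^2\le200^2\max\{\kappa_0D,\Lambda D^2\}.
\end{equation}
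\end{prop}

Passing from $A_0$ to $A$ can only decrease the expectation of a convex function, so this truncation is harmless. After it, \eqref{eq:pyth} gives Csisz\'ar's inequality up to the factor $\kappa$, as long as $D\le\kappa_0/\Lambda$. The tails in \eqref{eq:tails} take care of larger values of $D$. All proofs are in the appendix.

\section{Lower Bounds}

We now show that the extra logarithm in Corollary~\ref{cor:log} and the use of a non-diagonal covariance are both necessary. Call a strategy \emph{Gaussian} if, before seeing $\mathcal D_t$, it outputs a Gaussian distribution $g_t$, possibly degenerate, and predicts with some $\rho_t$ within total variation distance $1/T$ of $g_t$. It may be randomized, and may use any amount of memory and computation. Call it \emph{mean-field} if each $g_t$ has a diagonal covariance. Its regret is
\[
\mathrm{Reg}_T:=\E\sum_{t=1}^T\mix^1_t(\rho_t)-\min_{\theta\in[-1,1]^d}\sum_{t=1}^T\ell_t(\theta).
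\]
The strategy of Corollary~\ref{cor:log} is Gaussian in this sense.

\begin{thm}\label{thm:lower}
There are absolute constants $c,T_0>0$ such that the following holds.
\begin{enumerate}
\item[(a)] Let $T\ge T_0$ and $L\ge\log^2T$. For every Gaussian strategy there is a sequence of logistic losses with offsets, $\ell_t(\theta)=\log(1+e^{-y_tL(\theta_{j_t}-x_t)})$ with $y_t=\pm1$, such that
\[
\mathrm{Reg}_T\ge c\min\{d\log T\log L,\;T^{3/4}\}-1.
\]
\item[(b)] Let $d=2$. For every mean-field strategy there is a sequence of Laplace regression losses $\ell_t(\theta)=|y_t-x_t^\top\theta|$, with $\|x_t\|\le\sqrt2$ and $|y_t|\le1$, such that
\[
\mathrm{Reg}_T\ge\sqrt T/40-12.
\]
\end{enumerate}
\end{thm}

Both parts use losses with $k=1$. Take $s=1$, $d\le\sqrt T$, and let $L$ be any fixed positive power of $T$. By part (a) and Corollary~\ref{cor:log}, the minimax regret of Gaussian strategies for $k=1$ is of order exactly $d\log^2T$. In the same regime, \eqref{eq:bayes} gives $O(d\log T)$ for exact inference. Part (b) applies to every mean-field Gaussian algorithm of \citet{cak}, however it is tuned, and to all point predictions. For point predictions in logistic regression, polynomial lower bounds go back to \citet{hkl}.

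\section{Conclusion}

Tempered Gaussian VI satisfies a regret bound of the same form as exact Bayesian inference, for all convex Lipschitz losses and with a fixed number of stored examples. For models with one linear predictor, the worst-case price of the Gaussian approximation is exactly one logarithmic factor.

The result has limitations. An update costs more than an SVA update, and we assume that it is computed exactly. With bounded memory, the guarantee holds in expectation. The constant $c_0$ is too large to guide the choice of $\eta$ in practice. We do not know whether the factor $\sqrt k$ is needed in the regret, and non-convex losses remain open.

\begin{thebibliography}{99}

\bibitem[Alquier(2021)]{alquier}
P.~Alquier. Non-exponentially weighted aggregation: regret bounds for unbounded loss functions. In \emph{ICML}, 2021.

\bibitem[arXiv:2612.16109(2026)]{fisherrao}
Affine invariant convergence of Fisher--Rao gradient flows and their discretizations for Gaussian variational inference. Preprint arXiv:2612.16109, 2026.

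\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Challis and Barber(2013)]{challis}
E.~Challis and D.~Barber. Gaussian Kullback--Leibler approximate inference. \emph{JMLR}, 14:2239--2286, 2013.

\bibitem[Chen et~al.(2023)]{chen}
Y.~Chen, D.~Z. Huang, J.~Huang, S.~Reich, and A.~M. Stuart. Sampling via gradient flows in the space of probability measures. Preprint arXiv:2310.03597, 2023.

\bibitem[Ch\'erief-Abdellatif et~al.(2019)]{cak}
B.-E. Ch\'erief-Abdellatif, P.~Alquier, and M.~E. Khan. A generalization bound for online variational inference. In \emph{ACML}, 2019. arXiv:1904.03920.

\bibitem[Csisz\'ar(1975)]{csiszar}
I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3:146--158, 1975.

\bibitem[Deville and Till\'e(2004)]{deville}
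J.-C. Deville and Y.~Till\'e. Efficient balanced sampling: the cube method. \emph{Biometrika}, 91:893--912, 2004.

\bibitem[Di~Gennaro et~al.(2026)]{digennaro}
F.~Di~Gennaro, S.~Chakraborty, and N.~Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. Preprint arXiv:2604.02920, 2026.

\bibitem[Foster et~al.(2018)]{foster}
D.~J. Foster, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan. Logistic regression: the importance of being improper. In \emph{COLT}, 2018.

\bibitem[Hazan et~al.(2014)]{hkl}
E.~Hazan, T.~Koren, and K.~Y. Levy. Logistic regression: tight bounds for stochastic and online optimization. In \emph{COLT}, 2014.

\bibitem[J\'ez\'equel et~al.(2021)]{gaf}
R.~J\'ez\'equel, P.~Gaillard, and A.~Rudi. Mixability made efficient: fast online multiclass logistic regression. In \emph{NeurIPS}, 2021.

\bibitem[J\'ez\'equel et~al.(2022)]{vbftrl}
R.~J\'ez\'equel, D.~M. Ostrovskii, and P.~Gaillard. Efficient and near-optimal online portfolio selection. Preprint arXiv:2209.13932, 2022.

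\bibitem[Kakade and Ng(2004)]{kakade}
S.~M. Kakade and A.~Y. Ng. Online bounds for Bayesian algorithms. In \emph{NIPS}, 2004.

\bibitem[Khan and Swaroop(2021)]{kpriors}
M.~E. Khan and S.~Swaroop. Knowledge-adaptation priors. In \emph{NeurIPS}, 2021.

\bibitem[Nguyen et~al.(2018)]{nguyen}
C.~V. Nguyen, Y.~Li, T.~D. Bui, and R.~E. Turner. Variational continual learning. In \emph{ICLR}, 2018.

\bibitem[Ohn(2026)]{ohn}
I.~Ohn. Fast rates in Bayesian online learning with approximate posteriors. Preprint arXiv:2608.25706, 2026.

\bibitem[van~der Hoeven et~al.(2018)]{hoeven}
D.~van~der Hoeven, T.~van Erven, and W.~Kot{\l}owski. The many faces of exponential weights in online learning. In \emph{COLT}, 2018.

\bibitem[Vovk(1990)]{vovk}
V.~G. Vovk. Aggregating strategies. In \emph{COLT}, 1990.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Tools for the proofs}

We use Gaussian integration by parts, and the following consequence of Jensen's inequality: for distributions $\nu,\rho$ and a $\nu$-integrable function $g$,
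\begin{equation}\label{eq:dv}
-\log\E_\rho[e^{-g}]\le\E_\nu[g]+\KL(\nu,\rho).
\end{equation}
For a matrix, $\|\cdot\|$ is the operator norm. The first lemma reduces the upper bounds to a single round.

\begin{lemma}\label{lem:tele}
Under Assumption~\ref{asm:general}, Algorithm~\ref{algo} satisfies $\sum_iw_i^t=t-1$, and $\mu_t$ minimizes $F_{w^t}$. Moreover, the quantities
\[
\Delta_t:=\Lb_t(\mu_{t+1})+F_{w^t}(\mu_{t+1})-F_{w^t}(\mu_t)
\]
satisfy $\E\sum_{t=1}^T\Delta_t\le\BT(\eta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:null}, the vectors $w^{t+1}$ and $u$ have the same sum, and the convex functions $F_{w^{t+1}}$ and $F_u$ have the same gradient at $\mu_{t+1}$. So the first-order optimality condition at $\mu_{t+1}$ passes from $F_u$ to $F_{w^{t+1}}$. This proves the first two claims.

Given the coin tosses before round $t$, both $u$ and $\mu_{t+1}$ are fixed and $w^{t+1}$ has mean $u$. Since $F_w(\mu)$ is affine in $w$ and $F_u=F_{w^t}+\Lb_t$,
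\[
\E\Delta_t=\E F_{w^{t+1}}(\mu_{t+1})-\E F_{w^t}(\mu_t).
\]
All these expectations are finite sums. We have $F_{w^1}(\mu_1)=0$ and $\E w^{T+1}=(1,\dots,1)$. Hence, for every fixed $\mu\in\M$,
\[
\E\sum_{t=1}^T\Delta_t=\E F_{w^{T+1}}(\mu_{T+1})\le\E F_{w^{T+1}}(\mu)=\sum_{t=1}^T\Lb_t(\mu)+\frac{\KL(q_\mu,\pi)}\eta.\qedhere
\]
\end{proof}

In the next two lemmas, $f:\R^d\to\R$ is convex, $K$-Lipschitz and smooth, with bounded derivatives of every positive order. We write $H:=\E\nabla^2f(Z)$ and $\delta:=Ke^{-\Lambda}$, where $\Lambda\ge1$. The first one says that little of the average curvature of $f$ can come from the far tails of $Z$.

\begin{lemma}\label{lem:tail}
Let $S(z)=b^\top z+z^\top Qz-\tr Q$ with $Q$ symmetric, and let $\sigma^2=\|b\|^2+2\|Q\|_F^2$. For every $v\in\R^d$,
\[
\big|\E[S(Z)\,v^\top\nabla^2f(Z)v]\big|\le\big(2\sigma\sqrt\Lambda+4\Lambda\|Q\|\big)\,v^\top(H+\delta I)v.
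\]
\end{lemma}

\begin{proof}
We may assume that $\|v\|=1$, $\sigma>0$ and $h:=v^\top Hv>0$. Write $f_{vv}=v^\top\nabla^2f\,v\ge0$, and define $\beta$ by $1/\beta=\sigma/\sqrt\Lambda+4\|Q\|$. Then $\Gamma:=I-2\beta Q$ has its eigenvalues in $[1/2,3/2]$. Since $-\log(1-x)-x\le x^2$ for $|x|\le1/2$,
\[
\log\E e^{\beta S(Z)}=-\tfrac12\log\det\Gamma-\beta\tr Q+\tfrac{\beta^2}2b^\top\Gamma^{-1}b\le\beta^2\sigma^2.
\]
Let $Y$ have density proportional to $e^{\beta S}$ with respect to the law of $Z$. It is Gaussian with precision matrix $\Gamma$. Integrating by parts and using $\E|Z_1|\le0.8$,
\[
\E f_{vv}(Y)=\E\big[v^\top\nabla f(Y)\;v^\top\Gamma(Y-\E Y)\big]\le0.8K\sqrt{v^\top\Gamma v}\le K.
\]
Apply Jensen's inequality under the probability measure with density $f_{vv}/h$ with respect to the law of $Z$:
\[
\frac\beta h\E[S(Z)f_{vv}(Z)]\le\log\frac{\E[e^{\beta S(Z)}]\,\E[f_{vv}(Y)]}{h}\le\beta^2\sigma^2+\log\frac Kh.
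\]
Next, $h\log(K/h)=\Lambda h+h\log(\delta/h)\le\Lambda(h+\delta)$. Therefore
\[
\E[S(Z)f_{vv}(Z)]\le(\beta\sigma^2+\Lambda/\beta)(h+\delta)\le(2\sigma\sqrt\Lambda+4\Lambda\|Q\|)(h+\delta).
\]
The same argument applies to $-S$.
\end{proof}

\begin{lemma}\label{lem:rank}
Suppose also that $f(z)=f(\Pi z)$ for an orthogonal projection $\Pi$ of rank $k$. For every symmetric matrix $B$,
\[
\E\big[(BZ)^\top\nabla^2f(Z)\,BZ\big]\le4(\sqrt{k\Lambda}+\Lambda)\,\tr\big(B(H+\delta I)B\big).
\]
\end{lemma}

\begin{proof}
Choose an orthonormal basis whose first $k$ vectors span the range of $\Pi$ and diagonalize $\Pi B\Pi$, with eigenvalues $b_1,\dots,b_k$. Integrating by parts twice gives $\E[Z_lZ_n\partial_{ij}f(Z)]=\mathbf 1_{l=n}H_{ij}+\E\partial_{ijln}f(Z)$. A derivative of $f$ vanishes if one of its indices exceeds $k$. Hence
\[
\E\big[(BZ)^\top\nabla^2f(Z)\,BZ\big]=\tr(BHB)+\sum_{i,j\le k}b_ib_jW_{ij},
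\]
where $W_{ij}:=\E\partial_{iijj}f(Z)=\E[(Z_i^2-1)\partial_{jj}f(Z)]$ is symmetric in $i$ and $j$.

Fix $j\le k$. Apply Lemma~\ref{lem:tail} with $v$ the $j$-th basis vector and $S(z)=\sum_{i\le k}\mathrm{sign}(W_{ij})(z_i^2-1)$, for which $\sigma^2\le2k$ and $\|Q\|\le1$. We get
\[
\sum_{i\le k}|W_{ij}|\le\omega(H_{jj}+\delta),\qquad\omega:=2\sqrt{2k\Lambda}+4\Lambda.
\]
By $|b_ib_j|\le(b_i^2+b_j^2)/2$, the symmetry of $W$, and $H=\Pi H\Pi$,
\[
\sum_{i,j\le k}b_ib_jW_{ij}\le\omega\sum_{j\le k}b_j^2(H_{jj}+\delta)=\omega\tr\big((H+\delta\Pi)B\Pi B\big)\le\omega\tr\big((H+\delta I)B^2\big).
\]
It remains to note that $1+\omega\le4(\sqrt{k\Lambda}+\Lambda)$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Let $x=\|\mu_{t+1}-\mu_t\|$. The function $F_{w^t}$ is $\alpha/\eta$-strongly convex and is minimized at $\mu_t$. So
\begin{equation}\label{eq:slowstep}
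\Delta_t\ge\Lb_t(\mu_t)-Lx+\frac{\alpha x^2}{2\eta}\ge\Lb_t(\mu_t)-\frac{\eta L^2}{2\alpha}.
\end{equation}
Since $\ell_t(\hat\theta_t)\le\Lb_t(\mu_t)$, the claim follows from Lemma~\ref{lem:tele}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pyth}]
\emph{Step 0: smoothing.} Replace each $\ell_i$ by $\theta\mapsto\E\ell_i(\theta+Z/n)$. This preserves Assumption~\ref{asm:loss}, makes all derivatives of positive order bounded, and changes $F_w$ by at most $TL\sqrt d/n$ uniformly. By strong convexity, the minimizers converge to $(m_*,C_*)$ as $n\to\infty$. For a fixed $q$, the quantities $a$, $A$ and $D$ therefore converge too. So we may assume that the losses have this smoothness.

\emph{Step 1: standardization.} Put
\[
f_i(z):=\eta\,\ell_i(m_*+C_*z),\qquad f:=\sum_iw_if_i,\qquad V(z):=f(z)+\frac{\|m_*+C_*z\|^2}{2s^2}.
\]
An invertible affine change of variable preserves the property of depending only on a projection of rank $k$. Up to an additive constant, $\eta F_w(q)=\E V(a+A_0Z)-\log\det A_0$, and this is minimized at $(a,A_0)=(0,I)$. Differentiating and integrating by parts, we obtain
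\begin{equation}\label{eq:stat}
\E\nabla V(Z)=0,\qquad\E[\nabla V(Z)Z^\top]=\E\nabla^2V(Z)=I.
\end{equation}
We have $\nabla^2V=\nabla^2f+P$ with $P:=C_*^2/s^2$, so $P\preceq I$. Thus each $f_i$ is $K$-Lipschitz with $K:=\eta Ls$. By \eqref{eq:kappa},
\begin{equation}\label{eq:small}
TKe^{-\Lambda}\le1/3.
\end{equation}

\emph{Step 2: the covariance.} Let $\psi(x)=x-1-\log x\ge0$. For $A'$ symmetric positive definite, let
\[
G(A'):=\E V(a+A'Z)-\E V(Z)-\tr(A'-I).
\]
By convexity and \eqref{eq:stat}, $G\ge0$. Also $D=G(A_0)+\tr\psi(A_0)$. The function $\psi$ increases on $[1,\infty)$, and $\psi(x)\ge(x-1)^2/4$ on $(0,2]$. With $B:=A-I$, this gives
\begin{equation}\label{eq:B}
\tr\psi(A)\le D,\qquad\|B\|_F^2\le4D.
\end{equation}
The first inequality in \eqref{eq:pyth} follows, because
\begin{equation}\label{eq:klA}
\KL\big(\N(0,A^2),\N(0,I)\big)=\tfrac12\|B\|_F^2+\tr\psi(A).
\end{equation}
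Since $A^2\preceq A_0^2$, the vector $A_0Z$ has the law of $AZ$ plus an independent centered Gaussian vector. By Jensen's inequality,
\begin{equation}\label{eq:order}
\E g(a+AZ)\le\E g(a+A_0Z)\qquad\text{for every convex }g.
\end{equation}
Using this with $g=V$, together with $x-2\le2\psi(x)$ for $x\ge2$, we get
\begin{equation}\label{eq:G}
G(A)\le G(A_0)+\tr(A_0-A)\le2D.
\end{equation}

\emph{Step 3: stability of the average Hessian.} For $\tau\in[0,1]$ define
\[
A_\tau:=I+\tau B,\qquad X_\tau:=\tau a+A_\tau Z,\qquad H_\tau:=\E\nabla^2V(X_\tau),
\]
and let $\lambda:=(1+12\sqrt\Lambda\|a\|+40\Lambda\|B\|_F)^{-1}$. We claim that
\begin{equation}\label{eq:stable}
\tfrac12I\preceq H_\tau\preceq\tfrac32I\qquad\text{for }0\le\tau\le\lambda.
\end{equation}
For such $\tau$ we have $\|\tau B\|\le1/40$, so $\|A_\tau\|\le1.1$ and $\|A_\tau^{-1}\|\le1.1$. Let $Q_\tau:=A_\tau^{-1}B$, which is symmetric. Fix a unit vector $e$ and put $y(\tau):=e^\top H_\tau e$. Differentiating the density of $X_\tau$ gives
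\[
y'(\tau)=\E\big[S_\tau(Z)\,e^\top\nabla^2f(X_\tau)e\big],\qquad S_\tau(z):=(A_\tau^{-1}a)^\top z+z^\top Q_\tau z-\tr Q_\tau.
\]
Apply Lemma~\ref{lem:tail} to the $1.1TK$-Lipschitz function $z\mapsto f(\tau a+A_\tau z)$, with $v=A_\tau^{-1}e$. The first factor in its bound is at most
\[
1.1\big(2\sqrt\Lambda\|a\|+(2\sqrt2+4)\Lambda\|B\|_F\big)\le\frac1{5\lambda}.
\]
By \eqref{eq:small}, the second factor is at most $y(\tau)+1.1^3/3\le y(\tau)+1$. So $|y'|\le(y+1)/(5\lambda)$ on $[0,\lambda]$. As $y(0)=1$, we get $2e^{-1/5}\le y+1\le2e^{1/5}$ on this interval, which implies \eqref{eq:stable}.

\emph{Step 4: the mean.} Let $\tau\le\lambda$. Apply Lemma~\ref{lem:rank} to each $1.1K$-Lipschitz function $z\mapsto f_i(\tau a+A_\tau z)$, with the matrix $Q_\tau$. Since $A_\tau Q_\tau=B$,
\[
\E\big[(BZ)^\top\nabla^2f_i(X_\tau)BZ\big]\le4\kappa_0\Big(\tr\big(B\,\E[\nabla^2f_i(X_\tau)]\,B\big)+1.1^3Ke^{-\Lambda}\|B\|_F^2\Big).
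\]
Sum with the weights $w_i$ and add $\E[(BZ)^\top PBZ]=\tr(BPB)$. By \eqref{eq:small}, \eqref{eq:stable} and \eqref{eq:B},
\[
\E\big[(BZ)^\top\nabla^2V(X_\tau)BZ\big]\le4\kappa_0\big(\tr(BH_\tau B)+\tfrac12\|B\|_F^2\big)\le8\kappa_0\|B\|_F^2\le32\kappa_0D.
\]
Let $\varphi(\tau):=\E V(X_\tau)$. For $M\succeq0$ we have $(x+x')^\top M(x+x')\ge\frac12x^\top Mx-x'^\top Mx'$. Hence, on $[0,\lambda]$,
\[
\varphi''(\tau)=\E\big[(a+BZ)^\top\nabla^2V(X_\tau)(a+BZ)\big]\ge\tfrac14\|a\|^2-32\kappa_0D.
\]
Moreover $\varphi''\ge0$ on $[0,1]$, and $\varphi'(0)=\tr B$ by \eqref{eq:stat}. Taylor's formula and \eqref{eq:G} give
\[
2D\ge G(A)=\int_0^1(1-\tau)\varphi''(\tau)\,\mathrm d\tau\ge\frac\lambda2\min_{[0,\lambda]}\varphi''.
\]
Combining the last two displays and using $\|B\|_F\le2\sqrt D$,
\[
\|a\|^2\le\frac{16D}\lambda+128\kappa_0D\le16D+192\sqrt\Lambda D\|a\|+1280\Lambda D^{3/2}+128\kappa_0D.
\]
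Finally, $192\sqrt\Lambda D\|a\|\le\frac12\|a\|^2+18432\Lambda D^2$, and $2D^{3/2}\le D+D^2$, and $1\le\Lambda\le\kappa_0$. Thus
\[
\|a\|^2\le1568\,\kappa_0D+38144\,\Lambda D^2\le200^2\max\{\kappa_0D,\Lambda D^2\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t$ and the coin tosses. By Lemma~\ref{lem:tele}, Proposition~\ref{prop:pyth} applies with $w=w^t$, $q^*=q_{\mu_t}$ and $q=q_{\mu_{t+1}}$. We keep its notation, and put $g(z):=\ell_t(m_t+C_tz)$ and $B:=A-I$. By \eqref{eq:order} and $\gamma\ge\kappa\eta$,
\begin{equation}\label{eq:Delta}
\Delta_t\ge\E g(a+AZ)+\frac D\eta\ge\E g(a+AZ)+\frac{\kappa D}\gamma.
\end{equation}

\emph{Case 1: $D\le\kappa_0/\Lambda$.} By \eqref{eq:pyth},
\begin{equation}\label{eq:local}
\KL\big(\N(a,A^2),\N(0,I)\big)\le\tfrac12\|a\|^2+3D\le20003\,\kappa_0D\le\kappa D.
\end{equation}
Then \eqref{eq:dv} and \eqref{eq:Delta} give $\mix_t^\gamma(q_{\mu_t})\le\Delta_t$. Since $\tilde q_t\ge\frac T{T+1}q_{\mu_t}$, we also get $\mix_t^\gamma(\tilde q_t)\le\Delta_t+1/(\gamma T)$.

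\emph{Case 2: $D>\kappa_0/\Lambda$.} Now $\|a\|\le200\sqrt\Lambda D$, and $\kappa_0D>\kappa_0^2/\Lambda\ge k+\Lambda$. The function $g$ depends only on $\Pi z$ for an orthogonal projection $\Pi$ of rank $k$. Identify its range with $\R^k$, and let $\N(a',\Sigma)$ be the law of $\Pi(a+AZ)$. Taking marginals does not increase the KL divergence, so $\KL(\N(0,\Sigma),\N(0,I_k))\le3D$.

Let $r$ be the smallest number of the form $2^j$, $j\ge1$, with $r\ge\|a\|^2/k$. Then $r\le2\max\{1,\|a\|^2/k\}$, and so $\log r\le1+\|a\|/\sqrt k$. Also
\[
\KL\big(\N(a',\Sigma),\N(0,rI_k)\big)=\frac{\|a'\|^2}{2r}+\frac12\Big(\frac{\tr\Sigma}r-k-\log\det\Sigma\Big)+\frac k2\log r\le\frac k2+3D+\frac k2\log r.
\]
The component $\N(m_t,rC_t^2)$ has weight $1/(r(T+1))$ in $\tilde q_t$, and $\log(T+1)\le\Lambda$. Keeping only this component and applying \eqref{eq:dv} on $\R^k$, we find
\begin{align*}
\gamma\,\mix_t^\gamma(\tilde q_t)-\gamma\,\E g(a+AZ)&\le\Lambda+\frac k2+3D+\frac{3k}2\log r\\
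&\le\Lambda+2k+3D+\frac32\sqrt k\,\|a\|\\
&\le(2+3+300)\,\kappa_0D\le\kappa D.
\end{align*}
By \eqref{eq:Delta}, $\mix_t^\gamma(\tilde q_t)\le\Delta_t$.

In both cases $\mix_t^\gamma(\tilde q_t)\le\Delta_t+1/(\gamma T)$. Summing over $t$ and using Lemma~\ref{lem:tele} proves \eqref{eq:main1}.

Now suppose that $\eta Ls\le1$, and let $x=\|\mu_{t+1}-\mu_t\|$. The function $F_{w^t}+\Lb_t$ is $1/(\eta s^2)$-strongly convex and is minimized at $\mu_{t+1}$. Hence
\[
\frac D\eta\le\Lb_t(\mu_t)-\Lb_t(\mu_{t+1})-\frac{x^2}{2\eta s^2}\le Lx-\frac{x^2}{2\eta s^2}\le\frac{\eta s^2L^2}2.
\]
So $D\le1/2\le\kappa_0/\Lambda$, and Case 1 always occurs. This proves \eqref{eq:main2}.

For \eqref{eq:main3}, note that \eqref{eq:klA} and \eqref{eq:local} give $\E\|a+BZ\|^2=\|a\|^2+\|B\|_F^2\le2\kappa D$. The function $g$ is differentiable almost everywhere, with $\E\|\nabla g(Z)\|^2=v_t$. By convexity and the Cauchy--Schwarz inequality,
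\[
\E g(a+AZ)\ge\E g(Z)+\E[\nabla g(Z)^\top(a+BZ)]\ge\Lb_t(\mu_t)-\sqrt{2\kappa v_tD}.
\]
With the first inequality in \eqref{eq:Delta}, and minimizing over $D$, we get $\Delta_t\ge\Lb_t(\mu_t)-\eta\kappa v_t/2$. Together with \eqref{eq:slowstep}, this gives
\[
\ell_t(\hat\theta_t)\le\Lb_t(\mu_t)\le\Delta_t+\frac\eta2\min\{s^2L^2,\kappa v_t\},
\]
and Lemma~\ref{lem:tele} concludes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Since $\eta\le1$, we have $\Lambda\le\Lambda_1$ and $\kappa\eta\le1$. So \eqref{eq:main1} holds with $\gamma=1$. Take $q_\mu=\N(\theta,\sigma^2I)$ with $\sigma=se^{-\Lambda_1}\le s/3$. Then
\[
\sum_{t=1}^T\big(\Lb_t(\mu)-\ell_t(\theta)\big)\le TL\sigma\sqrt d\le\frac{\sqrt d}3,\qquad\KL(q_\mu,\pi)\le\frac{\|\theta\|^2}{2s^2}+d\Lambda_1-\frac{4d}9.
\]
As $4d/(9\eta)\ge1+\sqrt d/3$, the first claim follows.

The second claim is the usual online-to-batch conversion. For i.i.d.\ data, $\hat p_t$ is independent of $\mathcal D_t$, so $\E[-\log\hat p_t(y_t|x_t)]=\E[\mathcal E_*(\hat p_t)]$. Jensen's inequality gives $\mathcal E_*(\bar p_T)\le\frac1T\sum_t\mathcal E_*(\hat p_t)$. It remains to average the first claim over the data.
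\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\delta=(\log T)/L$ and $\ell^\pm_{j,x}(\theta)=\log(1+e^{\mp L(\theta_j-x)})$. These losses are nonnegative, and so are their mix losses. We maintain one interval for each coordinate, initially $[0,1]$. A round is \emph{active} if some coordinate $j$ has an interval $[l,l+r]$ with $r\ge20\delta$. In an active round we fix such a $j$ and play one of four losses:
\begin{itemize}
\item a \emph{wall}, $\ell^+_{j,\,l-\delta}$ or $\ell^-_{j,\,l+r+\delta}$, which leaves the interval unchanged;
\item a \emph{cut}, $\ell^+_{j,\,l+4r/5-\delta}$ or $\ell^-_{j,\,l+r/5+\delta}$, after which we keep the upper or the lower fifth of the interval, respectively.
\end{itemize}
In an inactive round we repeat the previous loss. Every loss played is at most $e^{-L\delta}=1/T$ on the product of the final intervals. So some $\theta\in[0,1]^d$ has total loss at most $1$.

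Consider an active round, and let $\N(m,\sigma^2)$ be the $j$-th marginal of $g_t$. Suppose that $m\le l+r/2$; the other case is symmetric. The following estimates hold once $T_0$ is large enough.

If $\sigma\ge r/\sqrt{\log T}$, then $g_t(\theta_j\le l-\delta)\ge\mathbb P(Z_1\ge0.55\sqrt{\log T})\ge T^{-1/4}$. On this event the first wall has $e^{-\ell}\le1/2$. Using $-\log x\ge1-x$, its mix loss is at least $(T^{-1/4}-1/T)/2\ge T^{-1/4}/4$.

If $\sigma<r/\sqrt{\log T}$, then $g_t(\theta_j>l+0.7r)\le T^{-1/50}$. Outside this event the first cut has $e^{-\ell}\le1/T$, because $2\delta\le0.1r$. Its mix loss is at least $-\log(T^{-1/50}+2/T)\ge(\log T)/100$.

Given the past losses, one of these four situations (two for each position of $m$) has probability at least $1/4$ over the learner's randomness. We play the corresponding loss. This defines a deterministic sequence, in which every active wall costs at least $T^{-1/4}/16$ in expectation and every active cut at least $(\log T)/400\ge T^{-1/4}/16$.

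If all rounds are active, the expected total loss is at least $T^{3/4}/16$. Otherwise each coordinate has been cut at least $\log_5(L/(20\log T))\ge(\log L)/7$ times, where we used $L\ge\log^2T$ and $T\ge T_0$. The expected total loss is then at least $d\log T\log L/2800$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\sigma_t$ be the standard deviation of $\theta_1$ under $g_t$. Let $\bar\sigma_t$ be the expectation of $\min(\sigma_t,1)$ over the learner's randomness, given the past losses. Put $\delta=1/(4\sqrt T)$. If $\bar\sigma_t\ge\delta$, we play $|\theta_1-\theta_2|$. Otherwise we play $|\theta_1-\varepsilon_t|$, where $\varepsilon_t$ is a fresh uniform sign. The sequence depends only on the signs, so it is enough to bound the regret on average over them.

In a round of the first kind, $\theta_1-\theta_2$ is Gaussian under $g_t$ with standard deviation at least $\sigma_t$, because the covariance is diagonal. So $g_t(|\theta_1-\theta_2|\ge\sigma_t)\ge0.3$, and
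\[
\mix^1_t(\rho_t)\ge\E_{\rho_t}[1-e^{-\ell_t}]\ge0.3(1-e^{-\sigma_t})-\frac1T\ge\frac{\min(\sigma_t,1)}7-\frac1T.
\]
The expected loss of such a round is at least $\delta/7-1/T$.

In a round of the second kind, let $z_\pm:=\E_{g_t}e^{-|\theta_1\mp1|}\le1$. Then
\[
z_+z_-\le\E_{g_t}[e^{\theta_1-1}]\,\E_{g_t}[e^{-\theta_1-1}]=e^{\sigma_t^2-2}.
\]
The mix loss, averaged over $\varepsilon_t$, is therefore at least
\[
-\tfrac12\log\big((z_++1/T)(z_-+1/T)\big)\ge-\tfrac12\log\big(e^{\sigma_t^2-2}+3/T\big)\ge1-\frac{\sigma_t^2}2-\frac{12}T.
\]
It is also nonnegative, so it is at least $1-\min(\sigma_t,1)-12/T$. The expected loss of such a round is at least $1-\delta-12/T$.

Let $n$ be the number of rounds of the second kind, let $x=\E n/T$, and let $U_t$ be the sum of the signs played up to time $t$. The better of the comparators $\pm(1,1)$ has total loss $n-|U_T|$. The increments of $U_t$ are conditionally symmetric and bounded by $1$. So $\E U_T^2=xT$ and $\E U_{t+1}^4\le\E U_t^4+6t+1$, whence $\E U_T^4\le3T^2$. H\"older's inequality gives
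\[
\E|U_T|\ge\frac{(\E U_T^2)^{3/2}}{\sqrt3\,T}=x^{3/2}\sqrt{T/3}.
\]
The average regret is thus at least
\[
\sqrt T\left(\frac{1-x}{28}-\frac x4+\frac{x^{3/2}}{\sqrt3}\right)-12.
\]
The expression in parentheses is smallest at $x=16/147$, where it equals $1/28-32/3087>1/40$.
\end{proof}

\end{document}
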